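\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{float,bm,algorithm,algpseudocode}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sone}{\mathcal{S}_1}
\newcommand{\Stwo}{\mathcal{S}_2}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\bdry}{bd}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

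\begin{document}
\title{A Short Convergence Proof for the Hybrid First-order Method on the Nonconvex $\ell_p$ Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Wang, Zhu and Wang minimize a smooth function over the $\ell_p$ ball, $0<p<1$, by combining Frank-Wolfe steps with projections onto weighted $\ell_1$ balls. Their main theorem states that all cluster points are stationary. We give a short proof based on one observation: the weights blow up when a coordinate tends to zero, but the vertices of the weighted ball vary continuously. The vertices define a single continuous residual that controls both kinds of step, so no limits of multipliers or of subproblems are needed. The theorem requires one correction. The printed line search does not test a step after truncating it to the boundary, and we show that it can cycle through five nonstationary points. With that test added, the theorem holds under its original assumptions. Our proof also covers, unmodified, the earlier version of the method and the printed method for convex objectives. The $O(1/\sqrt{k})$ rate follows from the same descent estimates.
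\end{abstract}

{\small\textbf{\textit{Keywords---}} Nonconvex $\ell_p$ ball, Frank-Wolfe method, Gradient projection, Gap function, Global convergence}

\section{Introduction}\label{sec:intro}
Given $p\in(0,1)$ and $\gamma>0$, consider the problem
\begin{equation}\label{P}\tag{$\mathscr{P}$}
\begin{aligned}
\min_{\bx\in\mathbb{R}^n}&\quad f(\bx)\\
\textrm{s.t.}\ &\quad \bx\in\B:=\Big\{\bx\;\Big|\;\|\bx\|_p^p=\sum_{i=1}^n|x_i|^p\le\gamma\Big\}.
\end{aligned}
\end{equation}
The hypothesis on $f$, in force throughout, is that of \cite{YWZW}.

\begin{assumption}\label{ass}
The function $f:\mathbb{R}^n\to\mathbb{R}$ is of class $C^2$, and $\nabla f$ is $L_f$-Lipschitz on $\B$ for some $L_f>0$.
\end{assumption}

The constraint favors sparse solutions and is used, for example, in signal recovery. It is hard to handle because $\|\cdot\|_p^p$ is neither convex nor locally Lipschitz. The hybrid method of Yang, Wang, Zhu and Wang \cite{YWZW} takes a Frank-Wolfe (FW) step from an interior point, truncating it if it ends outside $\B$. From a boundary point it takes a gradient projection (GP) step in a convex subset of $\B$. The main result, \cite[Theorem 3.5]{YWZW}, asserts that the iterates are bounded and that all their cluster points are stationary.

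In this paper we derive that conclusion from one explicit continuous residual. Near a nonstationary point, a GP step lowers $f$ by a fixed amount. A FW step either does so too, or is so short that it must end at a nearby boundary point, where a GP step follows. Since $f$ is bounded below on $\B$, the iterates cannot cluster there.

Like the proof in \cite{YWZW}, this argument needs truncated steps to decrease $f$. Such a decrease is asserted in \cite[Lemma 3.4(i)]{YWZW}, but the line search there tests only the untruncated point. Read literally, the theorem is false (Proposition \ref{prop:cycle}). We therefore also test the point actually taken. No assumption on $f$, $p$, $\gamma$ or the starting point is added.

\subsection{Related Literature and Our Contributions}

\textbf{Relation with earlier proofs.} The closest work is \cite{YWZW} and its earlier version \cite{WYD}. The latter computes the FW stepsize from a known Lipschitz constant and does not have the defect just described. Both proofs characterize stationarity through the optimality conditions of the two subproblems, and then pass to the limit in each subproblem separately. For GP steps they project a comparison point onto moving weighted $\ell_1$ balls and use, without proof, that these projections converge to it. A related method is analyzed in \cite{WYJ} by the same argument together with a limit of multipliers. Sequential optimality conditions for $\ell_p$ constraints are developed in \cite{WGWL}. We keep two ideas from \cite{WYD}: a vanishing truncated step is handled through the next boundary iterate, and truncated steps are counted against GP steps in the complexity bound.

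\textbf{Relation with gap functions.} The FW gap is a standard stationarity measure for nonconvex objectives \cite{LJ}, and on a polytope it is a complementarity gap \cite{BP}. Zeng et al.\ \cite{ZZLPW} use a gap function over moving inner approximations. Their constraint function is a difference of finite convex functions, which excludes the unsmoothed $\|\cdot\|_p^p$. On the boundary of $\B$, our residual is the scaled optimality residual of \cite[Eq.~(17)]{YWW}, written for general $f$ and evaluated at an explicit multiplier. Proving convergence through a uniform decrease near nonstationary points is classical \cite{Polak}. The backtracking rule originates in \cite{PNAJ}.

Our contributions are the following.
\begin{itemize}
\item[1.] \textbf{A short and complete proof.} An averaging identity replaces the optimality conditions of the subproblems. The continuity of $t\mapsto\sgn(t)|t|^{1-p}$ replaces both limiting arguments. The only outside result used for global convergence is the descent inequality \eqref{eq:descent}.
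\item[2.] \textbf{A necessary correction.} We give an explicit cycle for the printed line search, and show that one extra test restores both convergence and the $O(1/\sqrt k)$ rate.
\end{itemize}

\subsection{Organization}
We recall the method in \S\ref{sec:alg}, prove convergence and the rate in \S\ref{sec:conv}, and conclude in \S\ref{sec:end}. Appendix \ref{app} contains the counterexample, on which no other proof depends.

\subsection{Notation and Preliminaries}
Let $\be_1,\dots,\be_n$ be the standard basis, $\I(\bx):=\{i\mid x_i\ne0\}$, and $R:=\gamma^{1/p}$. The sets $\intr\B$ and $\bdry\B$ are given by $\|\bx\|_p<R$ and $\|\bx\|_p=R$, and
\begin{equation}\label{eq:norms}
\|\bx\|_2\le\|\bx\|_1\le\|\bx\|_p\le R\qquad\text{for }\bx\in\B.
\end{equation}
If $\nabla f$ is $L$-Lipschitz on the segment from $\bx$ to $\by$, integration along it gives
\begin{equation}\label{eq:descent}
f(\by)\le f(\bx)+\la\nabla f(\bx),\by-\bx\ra+\tfrac L2\|\by-\bx\|_2^2 .
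\end{equation}
Segments between points of $\B$ may leave $\B$. We therefore also fix a Lipschitz constant $L_c>0$ of $\nabla f$ on the convex hull of $\B$, which exists because $f$ is $C^2$. Stationarity is defined as in \cite{YWZW}.

\begin{definition}
A point $\bx\in\B$ is \emph{stationary} for \eqref{P} if $\nabla f(\bx)=\bm0$, or if $\bx\in\bdry\B$ and some $\lambda\ge0$ satisfies
\begin{equation}\label{eq:kkt}
\nabla_if(\bx)+\lambda p|x_i|^{p-1}\sgn(x_i)=0\qquad\text{for all }i\in\I(\bx).
\end{equation}
\end{definition}

\section{The Hybrid First-order Algorithm for \eqref{P}}\label{sec:alg}

\subsection{Main Algorithm Framework}
Algorithm \ref{alg:main} is the method of \cite{YWZW} with all tolerances set to zero. We write
\begin{gather*}
\Sone:=\{k\mid\bx^k\in\intr\B\},\qquad \Stwo:=\{k\mid\bx^k\in\bdry\B\},\\
\Delta_k:=f(\bx^k)-f(\bx^{k+1}).
\end{gather*}

\begin{algorithm}[H]
\caption{The hybrid method}\label{alg:main}
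\begin{algorithmic}[1]
\State \textbf{Input:} $\bx^0\in\B$ and $\beta\in(0,1/L_f)$
\For{$k=0,1,\dots$}
\If{$\bx^k\in\intr\B$}
\State Form $\bd^k$ and $g_k$ by \eqref{eq:fw}, and stop if $g_k=0$
\State Choose $\alpha_k\in[0,1]$ with $\bx^{k+1}:=\bx^k+\alpha_k\bd^k\in\B$ \Comment{\S\ref{sec:step}}
\Else
\State Form $\bx^{k+1}$ by \eqref{eq:gp}, and stop if $\bx^{k+1}=\bx^k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Frank-Wolfe Block}
For $k\in\Sone$, pick one index $j$ maximizing $|\nabla_jf(\bx^k)|$ and set
\begin{equation}\label{eq:fw}
\begin{gathered}
\bs^k:=-R\sgn(\nabla_jf(\bx^k))\,\be_j,\qquad \bd^k:=\bs^k-\bx^k,\\
g_k:=-\la\nabla f(\bx^k),\bd^k\ra=\la\nabla f(\bx^k),\bx^k\ra+R\|\nabla f(\bx^k)\|_\infty .
\end{gathered}
\end{equation}
By \eqref{eq:norms}, $\bs^k$ minimizes $\la\nabla f(\bx^k),\cdot\ra$ over $\B$, $g_k\ge0$, and $\|\bd^k\|_2\le2R$.

\subsubsection{Gradient Projection Block}
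Linearizing the constraint at $\bx\in\bdry\B$ gives the polytope
\[
\C(\bx):=\Big\{\by\;\Big|\;\I(\by)\subseteq\I(\bx),\ \ x_iy_i\ge0\ \ \forall i,\ \ \sum_{i\in\I(\bx)}|x_i|^{p-1}|y_i|\le\gamma\Big\}.
\]
It contains $\bx$. It lies in $\B$, as one sees by summing the tangent inequalities $|y_i|^p\le(1-p)|x_i|^p+p|x_i|^{p-1}|y_i|$ over $i\in\I(\bx)$. For $k\in\Stwo$, the next iterate is the projection of $\bx^k-\beta\nabla f(\bx^k)$ onto $\C(\bx^k)$, that is,
\begin{equation}\label{eq:gp}
\bx^{k+1}:=\argmin_{\by\in\C(\bx^k)}q_k(\by),\quad
q_k(\by):=\la\nabla f(\bx^k),\by-\bx^k\ra+\tfrac1{2\beta}\|\by-\bx^k\|_2^2 .
\end{equation}

\subsection{Computing the FW Stepsize}\label{sec:step}
The convergence proof uses two properties of the stepsizes: there are constants $\sigma,\kappa>0$ such that, for all $k\in\Sone$,
\begin{gather}
\Delta_k\ge\sigma\alpha_kg_k,\label{S1}\tag{S1}\\
\alpha_k\ge\kappa g_k\quad\text{or}\quad\bx^{k+1}\in\bdry\B.\label{S2}\tag{S2}
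\end{gather}
Algorithm \ref{alg:step} provides them. It uses $\chi(\alpha):=\|\bx^k+\alpha\bd^k\|_p^p-\gamma$, which satisfies $\chi(0)<0=\chi(1)$ when $g_k>0$, and the two tests
\begin{align}
f(\bx^k+\bar\alpha\bd^k)&\le f(\bx^k)-\bar\alpha g_k+\tfrac12\bar\alpha^2M\|\bd^k\|_2^2,\label{eq:test1}\\
f(\bx^k+\alpha\bd^k)&\le f(\bx^k)-\tfrac12\alpha g_k.\label{eq:test2}
\end{align}
Omitting \eqref{eq:test2} gives \cite[Algorithm 2]{YWZW}, which we call the \emph{printed line search}.

\begin{algorithm}[H]
\caption{Backtracking with a test at the truncated point}\label{alg:step}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tau>1$, $\zeta\in(0,1]$, and the last value $M'$ of $M$ (initially $L_{-1}>0$)
\State Choose $M\in[\zeta M',M']$
\Loop
\State $\bar\alpha\gets\min\{1,\ g_k/(M\|\bd^k\|_2^2)\}$
\State $\alpha\gets\bar\alpha$ if $\chi(\bar\alpha)\le0$, and otherwise $\alpha\gets$ any root of $\chi$ in $(0,\bar\alpha)$
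\State If \eqref{eq:test1} and \eqref{eq:test2} hold, \textbf{return} $\alpha_k:=\alpha$; otherwise $M\gets\tau M$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
Algorithm \ref{alg:step} terminates, and its stepsizes satisfy \eqref{S1}--\eqref{S2} with $\sigma=\frac12$ and $\kappa=1/(4\bar LR^2)$, where $\bar L:=\max\{\tau L_c,L_{-1}\}$.
\end{lemma}
\begin{proof}
If $M\ge L_c$, both tests hold by \eqref{eq:descent}, since $\alpha M\|\bd^k\|_2^2\le g_k$. So the loop terminates, and $M\le\bar L$ throughout the run. Test \eqref{eq:test2} is \eqref{S1}. If $\bx^{k+1}\notin\bdry\B$, then $\alpha_k$ is not a root of $\chi$. Hence $\alpha_k=\bar\alpha<1$, and $\alpha_k=g_k/(M\|\bd^k\|_2^2)\ge\kappa g_k$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{An Optimality Residual for Both Subproblems}
For every $\bx\in\B$, define
\[
\bv_0(\bx):=\bm0,\qquad \bv_i(\bx):=\gamma\sgn(x_i)|x_i|^{1-p}\be_i\quad(1\le i\le n).
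\]
These maps are continuous because $p<1$. They take values in $\B$ because $\gamma|x_i|^{1-p}\le R^pR^{1-p}=R$. For $\bx\in\bdry\B$, substitution shows that $\bv_i(\bx)\in\C(\bx)$; these points are the vertices of $\C(\bx)$. Set
\begin{align*}
h(\bx)&:=\max_{0\le i\le n}\la\nabla f(\bx),\bx-\bv_i(\bx)\ra,\\
\rho(\bx)&:=\max\big\{h(\bx),\ (R-\|\bx\|_p)\|\nabla f(\bx)\|_\infty\big\}.
\end{align*}
The residual $\rho$ is continuous and nonnegative on $\B$.

\begin{lemma}\label{lem:res}
On $\bdry\B$ we have $\rho=h$. Every zero of $\rho$ in $\B$ is stationary.
\end{lemma}
\begin{proof}
An interior zero of $\rho$ has $\nabla f(\bx)=\bm0$. So let $\bx\in\bdry\B$. The weights $\theta_i:=|x_i|^p/\gamma$ sum to $1$, and $\bx=\sum_{i=1}^n\theta_i\bv_i(\bx)$. With $c_i:=\la\nabla f(\bx),\bv_i(\bx)\ra$ and $m:=\min\{0,c_1,\dots,c_n\}$, this gives
\[
h(\bx)=\sum_{i=1}^n\theta_i(c_i-m).
\]
Every term is nonnegative, so $\rho(\bx)=h(\bx)$. If the sum is zero, then for all $i\in\I(\bx)$ we have $\gamma\sgn(x_i)|x_i|^{1-p}\nabla_if(\bx)=c_i=m$. This is \eqref{eq:kkt} with $\lambda=-m/(p\gamma)\ge0$.
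\end{proof}

\begin{lemma}\label{lem:dec}
The iterates of Algorithm \ref{alg:main} satisfy the following.
\begin{itemize}
\item[(i)] If $k\in\Sone$, then $g_k\ge\rho(\bx^k)$.
\item[(ii)] If $k\in\Stwo$, then $\Delta_k\ge-q_k(\bx^{k+1})\ge t\rho(\bx^k)-2R^2t^2/\beta$ for all $t\in[0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $g_k\ge h(\bx^k)$ because each $\bv_i(\bx^k)$ lies in $\B$. By \eqref{eq:fw} and \eqref{eq:norms}, also $g_k\ge(R-\|\bx^k\|_p)\|\nabla f(\bx^k)\|_\infty$.

(ii) The segment from $\bx^k$ to $\bx^{k+1}$ lies in $\C(\bx^k)\subseteq\B$, so \eqref{eq:descent} and $L_f<1/\beta$ give the first inequality. For the second, let $i$ attain the maximum in $h(\bx^k)=\rho(\bx^k)$. The point $\by:=\bx^k+t(\bv_i(\bx^k)-\bx^k)$ lies in $\C(\bx^k)$, and $\|\by-\bx^k\|_2\le2Rt$. Hence $q_k(\bx^{k+1})\le q_k(\by)\le-t\rho(\bx^k)+2R^2t^2/\beta$.
\end{proof}

\subsection{Global Convergence}

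\begin{theorem}[Subsequential convergence]\label{thm:main}
Let Algorithm \ref{alg:main} generate an infinite sequence $\{\bx^k\}$, with stepsizes from Algorithm \ref{alg:step} or from any other rule satisfying \eqref{S1}--\eqref{S2}. Then $\{\bx^k\}$ is bounded, and each of its cluster points is stationary for \eqref{P}.
\end{theorem}
\begin{proof}
The iterates lie in the compact set $\B$. By \eqref{S1} and Lemma \ref{lem:dec}(ii) with $t=0$, the values $f(\bx^k)$ are nonincreasing, so $\Delta_k\to0$.

Let $\bx^*$ be a cluster point. By Lemma \ref{lem:res} it suffices to show that $\rho(\bx^*)=0$. Suppose that $\rho(\bx^*)>\epsilon>0$, so that $U:=\{\bx\in\B\mid\rho(\bx)>\epsilon\}$ is a neighborhood of $\bx^*$ in $\B$. By Lemma \ref{lem:dec}(ii) with $t=\min\{1,\beta\epsilon/(4R^2)\}$, each GP step from $U$ has $\Delta_k\ge t\epsilon/2$. Therefore
\begin{equation}\label{eq:finite}
\bx^k\in U\cap\bdry\B\quad\text{for only finitely many }k.
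\end{equation}
Now let $k\to\infty$ along a subsequence with $\bx^k\to\bx^*$. Eventually $\bx^k\in U$, so eventually $k\in\Sone$ by \eqref{eq:finite} and $g_k>\epsilon$ by Lemma \ref{lem:dec}(i). Then \eqref{S1} forces $\alpha_k\to0$. Hence $\bx^{k+1}\to\bx^*$, and by \eqref{S2} eventually $\bx^{k+1}\in\bdry\B$. This contradicts \eqref{eq:finite}.
\end{proof}

If Algorithm \ref{alg:main} stops at $\bx^k$, then $\rho(\bx^k)=0$ by Lemma \ref{lem:dec}, so that point is stationary as well.

\begin{remark}[The unmodified methods]\label{rem:scope}
The extra test is not needed in the following cases.
\begin{itemize}
\item[(i)] The method of \cite{WYD} truncates $\bar\alpha=\min\{1,2(1-\eta)g_k/(L\|\bd^k\|_2^2)\}$, where $\eta\in(0,1)$ and $L$ is a Lipschitz constant of $\nabla f$ on the convex hull of $\B$. By \eqref{eq:descent}, it satisfies \eqref{S1}--\eqref{S2} with $\sigma=\eta$ and $\kappa=(1-\eta)/(2LR^2)$. Second derivatives were used only to obtain $L_c$, so we have also proved \cite[Theorem 3.4]{WYD}.
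\item[(ii)] The printed line search coincides with Algorithm \ref{alg:step} if $M\ge L_c$ throughout. It also does so for convex $f$: test \eqref{eq:test1} implies \eqref{eq:test2} at $\alpha=\bar\alpha$, and convexity extends this to all $\alpha\in[0,\bar\alpha]$.
\item[(iii)] The proof uses \eqref{S1} only to know that $\Delta_k\ge0$ and $\alpha_kg_k\to0$ along $\Sone$. The printed line search always satisfies \eqref{S2}, by the proof of Lemma \ref{lem:step}. Since \cite[Lemma 3.4]{YWZW} asserts that $\Delta_k\ge0$ and $g_k\to0$, our proof applies to every run of the printed method on which that lemma is true.
\end{itemize}
\end{remark}

\subsection{Convergence Rate Analysis}
We use the optimality errors of \cite[Theorem 3.6]{YWZW}. For $k\in\Sone$, put $E_k:=g_k^2$. For $k\in\Stwo$, the Karush-Kuhn-Tucker conditions of the linearly constrained problem \eqref{eq:gp} provide a multiplier $\xi_k\ge0$ such that
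\[
r_i^k:=\nabla_if(\bx^k)+\xi_kp|x_i^k|^{p-1}\sgn(x_i^k),\qquad i\in\I(\bx^k),
\]
equals $(x_i^k-x_i^{k+1})/\beta$ whenever $x_i^{k+1}\neq0$. Put $E_k:=\big(\sum_{i\in\I(\bx^k)}|r_i^kx_i^{k+1}|\big)^2$.

\begin{theorem}\label{thm:rate}
Let Algorithms \ref{alg:main} and \ref{alg:step} generate an infinite sequence, and set
\[
D:=f(\bx^0)-\lim_{k\to\infty}f(\bx^k),\qquad c:=\min\Big\{\frac1{8\bar LR^2},\ \frac{\beta}{4R^2}\Big\}.
\]
For every $\epsilon>0$ there is $k\le N:=\lceil D/(c\epsilon)\rceil$ with $E_k\le\epsilon$. In particular, $\min_{j\le k}\sqrt{E_j}=O(1/\sqrt k)$.
\end{theorem}
\begin{proof}
If $k,k+1\in\Sone$, Lemma \ref{lem:step} gives $\Delta_k\ge\kappa g_k^2/2\ge cE_k$. If $k\in\Stwo$, we apply in turn Lemma \ref{lem:dec}(ii), the strong convexity of $q_k$, and the Cauchy-Schwarz inequality with $\|\bx^{k+1}\|_2\le R$:
\[
\Delta_k\ge q_k(\bx^k)-q_k(\bx^{k+1})\ge\frac{\|\bx^{k+1}-\bx^k\|_2^2}{2\beta}\ge\frac{\beta E_k}{2R^2}\ge2cE_k .
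\]
Every other step ends on $\bdry\B$. We credit it with half the decrease of the GP step that follows it.

The method does not stop at $k=0$, so $\Delta_0>0$ and $N\ge1$. If $E_k>\epsilon$ for all $k\le N$, then each of the steps $0,\dots,N-1$ accounts for a decrease greater than $c\epsilon$. This gives $D>Nc\epsilon\ge D$, which is impossible.
\end{proof}

\begin{remark}
This is the order claimed in \cite[Theorem 3.6]{YWZW}, but we do not claim the constants printed there. Our bound is rounded up, has $L_c$ in place of $L_f$, and has $\beta/(4R^2)$ in place of $\beta^2/(nR^2)$. The last change removes the factor $n$ and is an improvement whenever $\beta<n/4$.
\end{remark}

\section{Conclusion}\label{sec:end}
Describing the linearized $\ell_p$ ball by its vertices removes the singularity in its weights. The resulting residual is continuous on the whole ball and controls both blocks of the hybrid method, which reduces global convergence to one short contradiction. The argument needs a sufficient decrease at the FW step actually taken, and the example below shows that this requirement cannot simply be dropped.

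\appendix
\section{A Cycle for the Printed Line Search}\label{app}

\begin{proposition}\label{prop:cycle}
Let $n=2$, $p=\frac12$ and $\gamma=1$. There is a compactly supported $C^\infty$ function $f$ with the following property. For every $0<\beta<\min\{1/L_f,1/20\}$, Algorithm \ref{alg:main} with the printed line search, $\zeta=L_{-1}=1$ and $\bx^0=(\frac13,0)$ cycles through five nonstationary points.
\end{proposition}
\begin{proof}
The closed discs of radius $\frac1{10}$ about the four points below are disjoint. Using smooth cutoff functions, choose $f$ with
\[
f(\bx)=\begin{cases}
-\frac59x_2&\text{on the disc about }(\frac13,0),\\[2pt]
-1&\text{on the disc about }(\frac16,\frac12),\\[2pt]
4-2x_1&\text{on the disc about }(\frac14,\frac14),\\[2pt]
1+\frac12(x_1-\frac13)^2&\text{on the disc about }(1,0).
\end{cases}
\]
Assumption \ref{ass} holds, even with $L_f$ a Lipschitz constant of $\nabla f$ on all of $\mathbb{R}^2$. In each FW step below, test \eqref{eq:test1} succeeds at once, so $M$ remains $1$.
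\begin{itemize}
\item[0.] At $\bx^0$ we have $\bs^0=\be_2$, $g_0=\frac59$, $\|\bd^0\|_2^2=\frac{10}9$ and $\bar\alpha=\frac12$. The trial point is $(\frac16,\frac12)$, and \eqref{eq:test1} reads $-1\le-\frac5{36}$. The function $\chi(\alpha)=\sqrt{(1-\alpha)/3}+\sqrt\alpha-1$ is strictly increasing on $[0,\frac12]$ and vanishes at $\frac14$. So the step is truncated to $\bx^1=(\frac14,\frac14)$, and $f$ rises from $0$ to $\frac72$.
\item[1.] Here $\C(\bx^1)=\{\by\ge\bm0\mid y_1+y_2\le\frac12\}$. The projection of $(\frac14+2\beta,\frac14)$ is $\bx^2=(\frac14+\beta,\frac14-\beta)\in\intr\B$.
\item[2.] Now $\bs^2=\be_1$ and $g_2=\frac32-2\beta>1>\|\bd^2\|_2^2$, so $\bar\alpha=1$. Test \eqref{eq:test1} reads $\frac{11}9\le2+\frac12\|\bd^2\|_2^2$. Hence $\bx^3=(1,0)$.
\item[3.] Here $\C(\bx^3)=[0,1]\times\{0\}$ and $\nabla f(\bx^3)=(\frac23,0)$. Hence $\bx^4=(b,0)$ with $b=1-\frac23\beta$.
\item[4.] Finally $\bs^4=-\be_1$, $g_4=(b-\frac13)(1+b)$ and $\bar\alpha=(b-\frac13)/(1+b)$. The trial point is $(\frac13,0)$, and \eqref{eq:test1} reads $0\le1$. Hence $\bx^5=\bx^0$.
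\end{itemize}
The gradient is nonzero at all five points, and $\bx^0,\bx^2,\bx^4$ are interior. At $\bx^1$, condition \eqref{eq:kkt} would require both $\lambda=2$ and $\lambda=0$. At $\bx^3$ it would require $\lambda=-\frac43$. So none of the five points is stationary.
\end{proof}

\end{document}
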